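# Five Layers Are Necessary and Sufficient for Sparse Looped ReLU MLPs as Programmable Computers

Claude

*Autonomous unpublished manuscript*

## Abstract

Liang, Sha, Shi, Song and Zhou gave a looped 23-layer ReLU-MLP with $O(n\log n)$ parameters whose forward pass executes one SUBLEQ instruction on an $n$-bit state. We determine how far the number 23 can be lowered. For words of polylogarithmic length, five layers with $O(n\log n)$ nonzero weights execute a whole instruction, while four layers need $\widetilde\Omega(n^{3/2})$ nonzero weights. More generally, $L\le5$ layers need $\widetilde\Omega(n^{(7-L)/2})$ nonzero weights, and this is tight for $L=1,3,5$. If only the width must be near-linear, the optimal depth is exactly three. The lower bounds are unconditional. They allow arbitrary real weights, any input encoding of the data, and any encoding of each instruction by polylogarithmically many reals. The main tool is a random restriction lemma for the second layer of a ReLU network whose biases may depend on which variables are left free.

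## 1 INTRODUCTION

A network that executes one machine instruction per forward pass becomes a programmable computer when it is looped. Giannou et al. [GRS+23] built such a Transformer for the one-instruction language SUBLEQ [MP88]. Liang et al. [LSS+24] then dispensed with attention. Their ReLU-MLP has 23 layers, width $n$, and $O(n\log n)$ parameters after low-rank factorization. It treats $d$-bit words by looping over bit positions. They note that smaller constructions may exist.

With no limit on size, one layer can tabulate the instruction. The question therefore has to involve both depth and size:

> *How many layers does a ReLU-MLP of near-linear size need to execute one instruction?*

A ReLU cannot output $-1$, so a $\pm1$ state must be read from the last layer by some convention. We give each state bit its own neurons.

**Definition 1.1 (ReLU-MLP).** An $L$-layer ReLU-MLP maps an input $y_0$ to $y_L$ by
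$$y_j=\mathsf{ReLU}(W_jy_{j-1}+\beta_j),\qquad j=1,\dots,L,$$
where $\mathsf{ReLU}(z)=\max\{z,0\}$ acts entrywise. The last layer is divided into disjoint *groups*, one per output bit. Each group has an affine *read-out*, and its bit is set exactly when the read-out is positive. We write $G$ for the number of neurons and $S$ for the number of nonzero entries of $W_1,\dots,W_L$.

In our three- and five-layer constructions, groups have constant size and read-outs equal $\pm1$. The read-outs can then be absorbed into $W_1$, so the loop consists of ReLU layers alone. Unlike the proofs in [LSS+24], we use no products of state-dependent vectors. In our lower bounds, groups may have any size. Skip connections are also allowed there, with their weights counted in $S$.

The contributions are these.

- **Constructions.** Five layers with $O(n\log n)$ nonzero weights, or three layers of width $O(n)$, execute a $d$-bit instruction in one pass (Theorem 4.1).
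- **Optimality.** Removing one layer from either construction forces a polynomial increase in the corresponding size (Theorem 4.2). We also determine the optimal number of weights at depths one and three, up to logarithmic factors.
- **A restriction lemma.** A second-layer neuron of small fan-in is usually an affine function of the instruction under the program counter (Lemma 5.2). This holds however dense the first layer is.

**Roadmap.** Section 2 reviews earlier work and Section 3 defines the machine. Section 4 states the results, and Section 5 outlines their proofs. Section 6 covers extensions and limits, and Section 7 concludes. Complete proofs are in the appendix.

## 2 RELATED WORK

**Neural Networks as Computers.** Recurrent networks are Turing complete at unbounded precision [SS95], and ReLU width four suffices [BCW26]. Stored-program constructions include [GRS+23, LSS+24] and the Transformer of Turkcan [Tur26]. Norton [Nor26] executes a SUBLEQ step with 13 layers of threshold units and shows that a read needs two such layers. His weights are ternary, whereas ours have $O(d+\log n)$ bits. Our lower bounds apply to his model too.

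**Threshold Circuits.** Superlinear wire bounds are known for threshold circuits of every constant depth [IPS97, ZL26], as is a depth hierarchy at near-linear size [HHTT23]. Kane and Williams [KW16] proved that depth-two circuits need $\widetilde\Omega(n^{3/2})$ gates and $\widetilde\Omega(n^{5/2})$ wires for Andreev's function. These bounds do not transfer directly to ReLU networks. A restricted ReLU becomes affine instead of constant, so it still passes a dense sum to the next layer. Parity, for example, needs only $O(n)$ weights with two hidden ReLU layers.

**Real-Valued Gates.** On Boolean inputs, Mukherjee and Basu [MB17] proved an almost linear neuron bound for one hidden ReLU layer with a sign output, and stronger bounds under weight restrictions. Williams [Wil18] treats exact sums of ReLUs, and Krishnan and Mossel [KM26] study depth lower bounds. Li, Reichman, Williams and Wu [LRWW26] prove a superlinear bound for a class of depth-three sigmoid circuits. Safran's hierarchy for the maximum [Saf26] concerns real inputs. We know of no earlier $n^{1+\Omega(1)}$ weight bound for an explicit Boolean map against four ReLU layers with unrestricted weights.

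**Origins of the Techniques.** Restricting to a memory lookup and counting subfunctions is the method of Nechiporuk [Nec66] and Andreev [And87]. Our first-layer lemma, and the two-layer neuron bound that follows from it, adapt [KW16, MB17]. Bounding sensitivity by a correlation with the input signs is an idea of Kane [Kan14]. We count activation patterns as in [BMM98] and handle general encodings with barycentric spanners [AK08]. Writing the bits of a difference through comparisons is standard in threshold logic [SRK95]. The new ingredient is the second-layer lemma.

## 3 PRELIMINARY

Section 3.1 fixes notation, and Section 3.2 describes the machine and its encodings.

### 3.1 Notations

Let $[r]=\{1,\dots,r\}$, let $e_k$ be the $k$-th unit vector, and let $\mathbf 1[\cdot]$ be an indicator. The function $\operatorname{sgn}$ takes values in $\{-1,0,1\}$. The binary digit of $z$ with weight $2^{k-1}$ is $\operatorname{bit}_k(z)$. We write $\log$ for $\log_2$, and a tilde hides polylogarithmic factors. The *fan-in* of a neuron is its number of nonzero incoming weights.

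Throughout, $N\ge2$ is a power of two and $1\le d\le N$.

### 3.2 Key Concepts

We use the machine of [LSS+24] with equally many instructions and data words.

**Definition 3.1 (SUBLEQ Machine).** A configuration consists of a program counter $p\in\mathbb Z_N$, an instruction $I_q=(a_q,b_q,c_q)\in\mathbb Z_N^3$ in each *slot* $q\in\mathbb Z_N$, and data $v\in(\mathbb Z_{2^d})^N$. Let $(a,b,c)=I_p$. One step replaces $v_b$ by $v_b-v_a$. It sets $p$ to $c$ if the result is at most zero in two's complement, and to $p+1\bmod N$ otherwise.

**Definition 3.2 (Binary State).** The binary state lists the bits of a configuration as a $\pm1$ vector of length
$$n=\log N+3N\log N+Nd.$$
A network *executes SUBLEQ* if it maps every binary state to the binary state one step later.

The lower bounds permit much more general inputs and constrain only the data outputs.

**Definition 3.3 (Local Encoding).** An $r$-local encoding has the form
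$$\big(\psi(p,v),\ \varphi_0(I_0),\dots,\varphi_{N-1}(I_{N-1})\big).$$
Here each $\varphi_q$ is an arbitrary map into $\mathbb R^r$, and $\psi$ is an arbitrary map into a real space of any dimension. A network *updates the data* if, on the encoding of every configuration, it outputs the $Nd$ data bits of the next configuration.

The binary state is $(3\log N)$-local. It remains so if we add a scratchpad that is blank or holds any function of $p$ and $v$.

## 4 MAIN RESULT

**Theorem 4.1 (Constructions, Informal Version of Theorem A.3).** Each of the following executes SUBLEQ:

- a five-layer ReLU-MLP with $G=O(n)$ and $S=O(n\log 2d)$;
- a three-layer ReLU-MLP with $G=O(n)$ and $S=O(N^2d)$;
- a one-layer ReLU-MLP with $S=O(N^3(d+\log N)^2)$.

**Theorem 4.2 (Lower Bounds, Informal Version of Theorem D.3).** Suppose an $L$-layer ReLU-MLP updates the data under an $r$-local encoding, where $r$ is polylogarithmic in $N$. If $L\le4$, then $S=\widetilde\Omega(dN^{(7-L)/2})$. If $L\le2$, then $G=\widetilde\Omega(dN^{3/2})$.

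A network of any depth that executes SUBLEQ has $S,G\ge n$, because no output bit is constant. Also, appending an identity layer costs one weight per last-layer neuron. These two facts and the theorems give the following.

**Corollary 4.3 (Optimal Depth).** For $d$ polylogarithmic in $N$, the least number of nonzero weights needed to execute SUBLEQ satisfies:

| Layers | Lower bound | Upper bound |
|---|---|---|
| 1 | $\widetilde\Omega(n^3)$ | $\widetilde O(n^3)$ |
| 2 | $\widetilde\Omega(n^{5/2})$ | $\widetilde O(n^3)$ |
| 3 | $\widetilde\Omega(n^2)$ | $O(n^2)$ |
| 4 | $\widetilde\Omega(n^{3/2})$ | $O(n^2)$ |
| 5 | $n$ | $O(n\log 2d)$ |

The least depth with $\widetilde O(n)$ nonzero weights is exactly five. The least depth with $\widetilde O(n)$ neurons is exactly three.

## 5 KEY STEPS

Section 5.1 describes the construction. Sections 5.2 and 5.3 give the two halves of the lower bound.

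### 5.1 Fetch, Read and Write

The three-layer network uses one layer to select slot $p$, one to select the words at $a$ and $b$, and one to subtract, write and branch. Subtraction needs no layer of its own, because each bit of a difference is a signed sum of three comparisons.

Between consecutive layers, a few long sums must reach many neurons. Computing each sum once, in an extra layer, removes the quadratic cost. This happens twice, which gives five layers.

### 5.2 Stability of the First Two Layers

Fix the data. Choose a random program from a suitable distribution and a random counter $p$, and let the contents of slot $p$ vary. Call a neuron *stable* if its output is an affine function of those contents.

**Lemma 5.1 (First Layer, Informal Version of Lemma C.2).** A first-layer neuron is unstable with probability $\widetilde O(1/\sqrt N)$.

This lemma cannot simply be applied twice. A stable first layer acts linearly, but the linear map depends on $p$, and it may single out exactly the free slot. The fetch layer of our construction does so. The next lemma shows that exploiting this takes large fan-in.

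**Lemma 5.2 (Second Layer, Informal Version of Lemma C.3).** A second-layer neuron of fan-in $t$ is unstable with probability $\widetilde O(t/\sqrt N)$.

Such a neuron sees the program through $t$ real numbers. Its activation patterns at all $N$ values of the counter, taken together, therefore carry only $\widetilde O(t)$ bits. Frequent instability would make these few bits correlate with too many independent slots.

### 5.3 Counting Memory Contents

**Lemma 5.3 (Informal Version of Lemma D.2).** For some data vector, every output word depends on $\widetilde\Omega(Nd)$ unstable neurons under every such restriction.

The reason is that varying the address $a$ makes one output word reveal all the data, up to a common shift. The stable neurons contribute only $r+1$ real parameters to each unstable one.

*Proof sketch of Theorem 4.2 for $L=4$.* The groups are disjoint, so an average output word depends on at most $2S/N$ neurons in layers three and four. By Lemmas 5.1 and 5.2, layers one and two contain $\widetilde O(S/\sqrt N)$ unstable neurons on average. Lemma 5.3 then gives $S/\sqrt N=\widetilde\Omega(Nd)$. ∎

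## 6 DISCUSSION AND EXTENSION

### 6.1 Factored Weight Matrices

Liang et al. count parameters after factoring their matrices. Each matrix of our three-layer network is a sparse matrix plus a product of rank $O(d+\log N)$, and $O(n\log 2d)$ numbers describe them all (Theorem A.3). Two layers need $\widetilde\Omega(dN^{3/2})$ neurons however their matrices are stored. Under this accounting, three is the optimal replacement for 23.

### 6.2 Other Units and Machines

**Threshold units.** On a finite input set, a threshold unit is a difference of two ReLUs. So Theorem 4.2 covers networks that mix threshold, linear and ReLU units.

**Numerical words.** Restricting the data to $\{0,2^{d-1}\}$ gives the data update of the one-bit machine. So the bounds for $d=1$ cover networks that output each word as one signed integer.

**Self-modifying code.** Suppose code and data share one memory, as in [Nor26]. The lower bounds apply after reserving three quarters of the memory for code. The constructions apply after reading $I_q$ from words $q,q+1,q+2$ and advancing the counter by three.

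### 6.3 A Separation with One Output

The same proof separates two hidden layers from three for the Boolean function $(p,a_0,\dots,a_{N-1},v)\mapsto v_{a_p}$. Three hidden ReLU layers compute it with $O(n)$ nonzero weights. Two hidden layers and a sign output need $\widetilde\Omega(n^{3/2})$ (Corollary D.4).

### 6.4 Limits of the Lower Bound

The exponents at depths two and four are not determined.

Theorem 4.2 bounds the latency of one instruction. It does not bound the throughput of a pipelined design that stores fetched instructions in its scratchpad between passes, since $\psi$ may not depend on the program.

## 7 CONCLUSION

The 23 layers of [LSS+24] can be reduced to three at linear width, and to five with a near-linear number of nonzero weights. Neither number can be reduced further, even with arbitrary real weights. The obstruction is already present for one-bit words, so it comes from memory access and not from arithmetic.

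# Appendix

**Roadmap.** Section A builds the networks. Section B collects four standard tools. Section C proves the restriction lemmas, and Section D derives the lower bounds.

## A CONSTRUCTIONS

We work with bits in $\{0,1\}$. The conversions from and to $\pm1$ are absorbed into the first layer and the read-outs.

**Lemma A.1 (Gating).** If $z$ is an integer, $M>0$ and $0\le X\le M$, then
$$\mathbf 1[z\ge0]\,X=\mathsf{ReLU}(Mz+X)-\mathsf{ReLU}(Mz).$$
Hence $\mathbf 1[z=0]\,X$ is a signed sum of four neurons.

*Proof.* Both arguments are nonnegative when $z\ge0$ and nonpositive when $z\le-1$. For the last claim, use $\mathbf 1[z=0]=\mathbf 1[z\ge0]-\mathbf 1[z-1\ge0]$. ∎

**Lemma A.2 (Subtraction).** For $k\in[d]$, let $D_k=(v_b\bmod2^k)-(v_a\bmod2^k)$. Bit $k$ of $v_b-v_a$ is
$$R_k=\mathbf 1[D_k\ge2^{k-1}]+\mathbf 1[D_k\ge-2^{k-1}]-\mathbf 1[D_k\ge0].$$
The indicator that the branch is taken is
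$$\Phi=\mathbf 1[D_d\ge2^{d-1}]+\mathbf 1[D_d\ge-2^{d-1}]-\mathbf 1[D_d\ge1].$$

*Proof.* We have $|D_k|<2^k$, and bit $k$ is set exactly when $D_k\bmod2^k\ge2^{k-1}$. This means $D_k\ge2^{k-1}$ or $-2^{k-1}\le D_k<0$. The branch is taken exactly when bit $d$ is set or $D_d=0$. ∎

**Theorem A.3 (Constructions, Formal Version of Theorem 4.1).** Let the machine and its state be as in Definitions 3.1 and 3.2. There are ReLU-MLPs that execute SUBLEQ, with read-outs exactly $\pm1$, of each of the following kinds.

1. Three layers, $G=O(n)$ and $S=O(N^2d)$. Each weight matrix has the form $A+BC$, with inner dimension $O(d+\log N)$, and all these parts together have $O(n\log2d)$ nonzero entries.
2. Five layers, $G=O(n)$ and $S=O(n\log2d)$.
3. One layer and $S=O(N^3(d+\log N)^2)$.

All weights and biases are multiples of $1/2$ with $O(d+\log N)$ bits. In the first two networks, each group has at most 13 neurons.

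*Proof.* **Step 1: Fetch.** The Hamming distance $H_q$ between $p$ and a fixed $q$ is affine in the bits of $p$. For every $q$, layer one contains
$$\mathsf{ReLU}(a_q-NH_q),\qquad\mathsf{ReLU}(b_q-NH_q),\qquad\mathsf{ReLU}(c_q-NH_q).$$
These vanish for $q\ne p$, so their sums over $q$ are $a$, $b$ and $c$. The layer also contains the integer $p$ and a copy of each program and data bit.

For every word $j$ and every dyadic interval $Q\subseteq[d]$, add a neuron with value $\sum_{k\in Q}2^{k-1}\operatorname{bit}_k(v_j)$. This takes fewer than $2d$ neurons and at most $d\log2d$ weights per word. Each number $X_{j,k}=v_j\bmod2^k$ is a sum of at most $\log2d$ of these neurons.

Call the four linear forms $a,b,c,p$ the *first bus*. They have $O(N)$ terms in total.

**Step 2: Read.** Using Lemma A.1 with $M=2^d$, layer two represents
$$\mathbf 1[a=j]X_{j,k},\quad\mathbf 1[b=j]X_{j,k},\quad\mathbf 1[b=j],\quad\mathbf 1[c=j],\quad\mathbf 1[p=j]$$
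for all $j$ and $k$. This takes $O(Nd)$ neurons. Each reads one bus value and at most $\log2d$ other neurons. The layer also copies the program and data bits.

The *second bus* consists of the $d+2\log N$ linear forms
$$D_k=\sum_j\big(\mathbf 1[b=j]X_{j,k}-\mathbf 1[a=j]X_{j,k}\big),$$
$$\operatorname{bit}_k(c)=\sum_j\operatorname{bit}_k(j)\mathbf 1[c=j],\qquad\operatorname{bit}_k(p+1)=\sum_j\operatorname{bit}_k(j+1)\mathbf 1[p=j].$$
Each has $O(N)$ terms, so they have $O(n)$ terms in total.

**Step 3: Write and branch.** The new data and counter bits are
$$\operatorname{bit}_k(v_j')=\mathsf{ReLU}\big(\operatorname{bit}_k(v_j)-\mathbf 1[b=j]\big)+\mathbf 1[b=j]R_k,$$
$$\operatorname{bit}_k(p')=\operatorname{bit}_k(p+1)+\operatorname{bit}_k(c)\,\Phi-\operatorname{bit}_k(p+1)\,\Phi.$$
By Lemma A.2 and Lemma A.1 with $M=1$, each product is a signed sum of six neurons. A data bit thus has a group of 7 neurons, and a counter bit has a group of 13. Each of these neurons reads $O(1)$ bus values and $O(1)$ other neurons. Each program bit is copied by one neuron.

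**Step 4: Count the weights.** There are $O(n)$ neurons. If every bus value is formed once, the total number of weights is $O(n\log2d)$. This gives the factored form in item 1. Substituting the bus forms into the $O(Nd)$ neurons that read them gives $S=O(N^2d)$.

For item 2, give each bus its own layer, which also copies the preceding layer. Store $D_k+2^d$ in place of $D_k$. All values in the two new layers are then nonnegative, so ReLU preserves them. These layers add $O(n)$ neurons and weights.

**Step 5: One layer.** For each fixed triple $\omega=(q,a,b)$, let $H_\omega$ be the Hamming distance between $(p,a_q,b_q)$ and $\omega$. Exactly one $H_\omega$ vanishes. Define $D_k^\omega$, $R_k^\omega$ and $\Phi^\omega$ by Lemma A.2, using the addresses in $\omega$. Both $H_\omega$ and $D_k^\omega$ are affine in $O(d+\log N)$ input bits. We have
$$\operatorname{bit}_k(v_j')=\operatorname{bit}_k(v_j)+\sum_{\omega:\,b=j}\mathbf 1[H_\omega=0]\big(R_k^\omega-\operatorname{bit}_k(v_j)\big),$$
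$$\operatorname{bit}_k(p')=\sum_\omega\mathbf 1[H_\omega=0]\big(\Phi^\omega\operatorname{bit}_k(c_q)+(1-\Phi^\omega)\operatorname{bit}_k(q+1)\big).$$
Each summand is a signed sum of $O(1)$ terms of the form
$$\mathbf 1[H_\omega=0]\cdot X\cdot\mathbf 1[D\ge\theta]=\mathbf 1\big[D-\theta-2^{d+1}(H_\omega+1-X)\ge0\big].$$
Here $X$ is an input bit or a constant bit, $D$ is some $D_k^\omega$ or zero, and $\theta$ is an integer with $|\theta|\le2^{d-1}$. Each such term takes two neurons. In total there are $O(N^3(d+\log N))$ neurons, each of fan-in $O(d+\log N)$. ∎

## B STANDARD TOOLS

**Lemma B.1 ([Erd45]).** Let $|\alpha_1|,\dots,|\alpha_K|\ge\mu>0$, and let $\sigma$ be uniform in $\{0,1\}^K$. The sum $\sum_i\alpha_i\sigma_i$ lies in a given half-open interval of length $\mu$ with probability at most $2^{-K}\binom K{\lfloor K/2\rfloor}\le(K+1)^{-1/2}$.

**Lemma B.2 ([Mas00]).** If $\mathcal T\subseteq[-1,1]^K$ is finite and nonempty, and $\xi$ is uniform in $\{\pm1\}^K$, then
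$$\mathbb E\max_{\tau\in\mathcal T}\langle\xi,\tau\rangle\le\sqrt{2K\ln|\mathcal T|}.$$

**Lemma B.3 (Activation Patterns, cf. [BMM98]).** Consider a fixed ReLU network with $t$ real inputs, $M$ neurons and $D$ layers, possibly with skip connections. As the input varies, the vector of signs of all pre-activations takes at most $(2M+1)^{tD}$ values.

*Proof.* Let $P(M,t)$ be the largest number of sign vectors of $M$ affine functions on $\mathbb R^t$. A new hyperplane splits a cell into at most three, and only when it meets that cell. So $P(M,t)\le P(M-1,t)+2P(M-1,t-1)$, and induction gives $P(M,t)\le(2M+1)^t$.

Once the signs in the earlier layers are fixed, the pre-activations of the next layer agree with fixed affine functions of the input. Multiplying over the $D$ layers gives the bound. ∎

**Lemma B.4 (Barycentric Spanner, cf. [AK08]).** Let $A\subset\mathbb R^r$ be finite with $0\in A$. There are $h_1,\dots,h_r\in A$ such that every element of $A$ equals $\sum_kz_kh_k$ for some $z\in[-1,1]^r$.

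*Proof.* Choose from $A$ a basis of its span with the largest absolute determinant. By Cramer's rule, all coefficients lie in $[-1,1]$. Pad the basis with zero vectors. ∎

## C RANDOM RESTRICTIONS

Fix an $r$-local encoding and any instruction $J_0$. For each slot $q$, apply Lemma B.4 to the vectors $\varphi_q(J)-\varphi_q(J_0)$, where $J$ ranges over all instructions. This gives $h_{q,1},\dots,h_{q,r}$, which do not depend on the data.

Now fix the data $v$. For $\lambda=(\lambda_q)_q\in(\mathbb R^r)^N$, define the input
$$x(p,\lambda)=\Big(\psi(p,v),\ \big(\varphi_q(J_0)+\textstyle\sum_k\lambda_{q,k}h_{q,k}\big)_q\Big).$$
Every instruction in slot $q$ is represented by some $\lambda_q\in[-1,1]^r$. Conversely, each of $0,e_1,\dots,e_r$ represents an instruction. Write $\lambda[q\leftarrow z]$ for $\lambda$ with block $q$ replaced by $z$.

**Definition C.1 (Restriction and Stability).** Draw $p\in\mathbb Z_N$, directions $\kappa_q\in[r]$ and bits $\sigma_q\in\{0,1\}$, all uniformly and independently. Put $\Lambda_q=\sigma_qe_{\kappa_q}$. For a function $f(p,\lambda)$, write
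$$\hat f(z)=f\big(p,\Lambda[p\leftarrow z]\big),\qquad z\in\mathbb R^r.$$
A neuron whose output on $x(p,\lambda)$ is $g(p,\lambda)$ is *stable* if $\hat g$ is affine on $[-1,1]^r$.

Every first-layer pre-activation has the form
$$f(p,\lambda)=\beta(p)+\sum_q\langle w_q,\lambda_q\rangle.\tag{1}$$
We assume nothing about the function $\beta$. Let $\mathcal B=\{z:\|z\|_1\le r\}$. This ball contains $[-1,1]^r$ and the points $\pm re_k$.

**Lemma C.2 (First Layer, Formal Version of Lemma 5.1).** For every $f$ of the form (1),
$$\Pr[\operatorname{sgn}\hat f\text{ is not constant on }\mathcal B]\le\frac{6r^{3/2}}{\sqrt N}.$$

*Proof.* Order the slots by decreasing $\mu_q=\|w_q\|_\infty$, and condition on $p$ being the $j$-th slot. If $\mu_p=0$, then $\hat f$ is constant. Otherwise the event requires $|\hat f(0)|\le r\mu_p$.

For each of the $j-1$ earlier slots $q$, fix a coordinate at which $w_q$ attains its norm. Let $K$ count the earlier slots whose direction $\kappa_q$ is that coordinate. Then $K\sim\mathrm{Bin}(j-1,1/r)$, so
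$$\mathbb E\frac1{K+1}=\frac rj\Big(1-\big(1-\tfrac1r\big)^j\Big)\le\frac rj.$$

Condition on all directions and on the bits $\sigma_q$ outside these $K$ slots. Up to a constant, $\hat f(0)$ is a sum of $K$ independent bits with coefficients of magnitude at least $\mu_p$. The interval $[-r\mu_p,r\mu_p]$ is covered by $3r$ half-open intervals of length $\mu_p$. By Lemma B.1 and Jensen's inequality, the event has probability at most $3r\sqrt{r/j}$ given $p$. Average over $j$, using $\sum_{j\le N}j^{-1/2}\le2\sqrt N$. ∎

**Lemma C.3 (Second Layer, Formal Version of Lemma 5.2).** Suppose that:

- $f_1,\dots,f_t$ have the form (1), with biases $\beta_j(p)$ and weights $w_{j,q}\in\mathbb R^r$, where $t\ge1$;
- $F(p,\lambda)=\beta_0+\sum_{j=1}^t\gamma_j\,\mathsf{ReLU}(f_j(p,\lambda))$, with arbitrary real coefficients.

Then
$$\Pr\big[\mathsf{ReLU}(\hat F)\text{ is not affine on }[-1,1]^r\big]\le16\,t\,r^{5/2}\sqrt{\frac{\ln(5N)}N}.$$

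*Proof.* Let $\mathcal U$ be the event in the statement. Let $\mathcal A$ be the event that every $\hat f_j$ has constant sign on $\mathcal B$. By Lemma C.2,
$$\Pr[\neg\mathcal A]\le6tr^{3/2}/\sqrt N.\tag{2}$$

**Step 1: Detect instability along an axis.** For $k\in[r]$, define
$$\partial_k(p,\lambda)=\sum_j\gamma_j\,\mathbf 1[f_j(p,\lambda)>0]\,w_{j,p,k},\qquad T_k=\operatorname{sgn}(\partial_k)\operatorname{sgn}(F),$$
and put $\Delta_k=\hat T_k(re_k)-\hat T_k(-re_k)$.

On $\mathcal A$, each $\hat\partial_k$ equals a constant $\alpha_k$ on $\mathcal B$, and $\hat F(z)=\hat F(0)+\langle\alpha,z\rangle$ there. For $|s|\le r$,
$$\hat T_k(se_k)=\operatorname{sgn}\big(\alpha_k\hat F(0)+\alpha_k^2s\big).$$
This is nondecreasing in $s$, so every $\Delta_k\ge0$.

On $\mathcal A\cap\mathcal U$, the affine function $\hat F$ takes both positive and negative values on $[-1,1]^r$. Hence $|\hat F(0)|<\|\alpha\|_1\le r\|\alpha\|_\infty$, and $\Delta_k=2$ for any $k$ maximizing $|\alpha_k|$. Outside $\mathcal A$, we still have $\Delta_k\ge-2$. Therefore
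$$2\Pr[\mathcal A\cap\mathcal U]\le\sum_k\mathbb E\Delta_k+2r\Pr[\neg\mathcal A].\tag{3}$$

**Step 2: Express a unit increment as a correlation.** Fix $k$ and an integer $s$ with $-r\le s<r$. For each slot $q$, define
$$\delta_q=T_k\big(q,\Lambda[q\leftarrow(s+1)e_k]\big)-T_k\big(q,\Lambda[q\leftarrow se_k]\big),$$
$$\tau_q=T_k\big(q,\Lambda[q\leftarrow\Lambda_q+se_k]\big),\qquad\xi_q=2\sigma_q-1.$$
Summing $\delta_p$ over the $2r$ values of $s$ gives $\Delta_k$.

The variable $\delta_q$ is independent of $(\kappa_q,\sigma_q)$. When $\kappa_q=k$, averaging $\xi_q\tau_q$ over $\sigma_q$ gives $\delta_q/2$. Since $p$ is uniform and independent of $\Lambda$,
$$\mathbb E\delta_p=\frac{2r}N\,\mathbb E\sum_{q:\,\kappa_q=k}\xi_q\tau_q.\tag{4}$$

**Step 3: The vector $\tau$ takes few values.** Put $u_j=\sum_q\langle w_{j,q},\Lambda_q\rangle$. For every $q$,
$$f_j\big(q,\Lambda[q\leftarrow\Lambda_q+se_k]\big)=u_j+\beta_j(q)+s\,w_{j,q,k}.$$
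These $Nt$ quantities and the $N$ corresponding values of $F$ are the pre-activations of one two-layer network with input $u\in\mathbb R^t$. That network does not depend on the random choices, and its sign pattern determines $\tau=(\tau_q)_q$. By Lemma B.3, $\tau$ lies in a fixed set $\mathcal T\subseteq\{-1,0,1\}^N$ with
$$|\mathcal T|\le\big(2N(t+1)+1\big)^{2t}\le(5Nt)^{2t}\le(5N)^{2t^2}.$$

**Step 4: Bound the correlation.** Condition on the directions, and let $K=|\{q:\kappa_q=k\}|$. The signs $\xi_q$ remain uniform and independent. Apply Lemma B.2 to the projection of $\mathcal T$ onto these $K$ slots. The sum in (4) then has conditional expectation at most $2t\sqrt{K\ln(5N)}$. Since $\mathbb E\sqrt K\le\sqrt{N/r}$,
$$\mathbb E\delta_p\le4t\sqrt{r\ln(5N)/N}.$$
There are $2r^2$ pairs $(k,s)$, so $\sum_k\mathbb E\Delta_k\le8tr^{5/2}\sqrt{\ln(5N)/N}$. Combining this with (2) and (3),
$$\Pr[\mathcal U]\le4tr^{5/2}\sqrt{\frac{\ln(5N)}N}+(r+1)\frac{6tr^{3/2}}{\sqrt N}\le16tr^{5/2}\sqrt{\frac{\ln(5N)}N}.\qquad∎$$

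**Corollary C.4.** Let $\eta=32r^{5/2}\sqrt{\ln(5N)/N}$. A neuron of fan-in $t$ is unstable with probability at most $\min\{\eta,t/N\}$ if it lies in layer one, and at most $t\eta$ if it lies in layer two.

*Proof.* In layer one, Lemma C.2 gives the bound $\eta$. An unstable neuron must also read a coordinate of slot $p$, which has probability at most $t/N$.

In layer two, write any direct contribution $f$ of the input as $\mathsf{ReLU}(f)-\mathsf{ReLU}(-f)$. Lemma C.3 then applies with at most $2t$ terms. ∎

## D LOWER BOUNDS

A neuron of fan-in zero is constant and can be absorbed into later biases and read-outs. We remove such neurons repeatedly, so every fan-in is positive and $G\le S$.

A neuron is *$i$-relevant* if it belongs to one of the $d$ groups of output word $i$, or has a path of nonzero weights to one of them. Given the data, a restriction and an index $i$, let $U$ be the set of unstable $i$-relevant neurons.

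**Lemma D.1 (Few Neurons Are Unstable).** Fix any data vector. Draw a restriction as in Definition C.1 and an independent uniform $i\in\mathbb Z_N$. Then
$$\mathbb E|U|\le3\eta\,S\,N^{(L-4)/2}\quad\text{if }L\le4,\qquad\mathbb E|U|\le2\eta\,G\quad\text{if }L\le2.$$

*Proof.* Let $s_i$ be the total fan-in of the groups of word $i$. The groups are disjoint, so $\mathbb Es_i\le S/N$. Each of layers $L$ and $L-1$ has at most $s_i$ neurons that are $i$-relevant. Stability does not depend on $i$. Corollary C.4 gives the following bounds.

- For $L=1$, the single layer contributes at most $\mathbb Es_i/N\le S/N^2$.
- For $L=2$, each layer contributes at most $\eta\,\mathbb Es_i$. The total is at most $2\eta S/N$.
- For $L=3$, the last two layers contribute at most $2S/N$, and the first at most $S/N$.
- For $L=4$, the last two layers contribute at most $2S/N$, and the first two at most $\eta S$.

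The first claim follows because $\eta\ge N^{-1/2}$. For the second, the last layer contributes at most $G/N$, and the first layer at most $\eta G$. ∎

**Lemma D.2 (Many Unstable Neurons Are Needed, Formal Version of Lemma 5.3).** Suppose that:

- the network updates the data, with $L\le4$ and $G\le N^4$;
- for every data vector, some restriction and some $i$ give $|U|\le m$.

Then $Nd\le Cr(m+d)\log N$ for an absolute constant $C$.

*Proof.* We may assume that $m$ is an integer with $m\le Nd$. For each $v$, fix a restriction and an index $i$ with $|U|\le m$.

**Step 1: One output word reveals the data.** For $a\in\mathbb Z_N$, let $z_a\in[-1,1]^r$ represent the instruction $(a,i,0)$ in slot $p$. We choose these points as functions of $(i,p,a)$ alone. The other slots hold valid instructions, so $x(p,\Lambda[p\leftarrow z_a])$ encodes a configuration. On this input, output word $i$ equals $v_i-v_a$. Call the list of these $N$ outputs the *table* of $v$. The table and the value $v_i$ determine $v$.

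**Step 2: Few tables share the same $(i,p,U)$.** Let $g$ be a neuron of $U$ or one of the $d$ read-outs of word $i$. Each predecessor of $g$ is an input coordinate, a stable neuron, or a member of $U$. On $[-1,1]^r$, the pre-activation of $g$ therefore equals
$$\theta_{g,0}+\sum_{k=1}^r\theta_{g,k}z_k+\sum_{h\in U}W_{gh}\,\hat h(z).\tag{5}$$
The $W_{gh}$ are fixed weights of the network. The data and the other slots enter these equations only through the vector $\theta\in\mathbb R^{(r+1)(|U|+d)}$.

Build an auxiliary ReLU network whose input is $\theta$. It has a neuron $(g,a)$ for every such $g$ and every $a\in\mathbb Z_N$. The pre-activation of $(g,a)$ is (5) at $z=z_a$, with $\hat h(z_a)$ supplied by neuron $(h,a)$.

This network depends only on $(i,p,U)$. It has $N(|U|+d)$ neurons and at most five layers. By induction over the layers, it reproduces the original pre-activations at all the points $z_a$. Its sign pattern thus determines the table. By Lemma B.3, at most
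$$\big(2N(m+d)+1\big)^{5(r+1)(m+d)}$$
tables occur for a given $(i,p,U)$.

**Step 3: Count.** There are $N^2$ pairs $(i,p)$, at most $(G+1)^m$ sets $U$, and $2^d$ values of $v_i$. Hence
$$2^{Nd}\le2^d\,N^2\,(G+1)^m\,\big(2N(m+d)+1\big)^{5(r+1)(m+d)}.$$
Take logarithms and use $G\le N^4$ and $m+d\le2N^2$. ∎

**Theorem D.3 (Lower Bounds, Formal Version of Theorem 4.2).** There are absolute constants $c_0\in(0,1]$ and $N_0$ with the following property. Suppose that:

- $N\ge N_0$, $1\le d\le N$ and $1\le r\le\sqrt N$;
- an $L$-layer ReLU-MLP with $L\le4$, arbitrary real weights and optional skip connections updates the data under an $r$-local encoding.

Then
$$S\ge\frac{c_0\,d\,N^{(7-L)/2}}{r^{7/2}\log^{3/2}N},\qquad\text{and if }L\le2,\qquad G\ge\frac{c_0\,d\,N^{3/2}}{r^{7/2}\log^{3/2}N}.$$
For the binary state, both denominators are $O(\log^5N)$.

*Proof.* If $G>N^4$, both bounds hold, because $S\ge G>dN^3$. So assume $G\le N^4$.

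Let $m$ be either applicable bound on $\mathbb E|U|$ from Lemma D.1. For every data vector, some outcome has $|U|\le m$. Lemma D.2 gives $Nd\le Cr(m+d)\log N$. For $N_0$ large enough we have $Cr\log N\le N/2$, and so
$$m\ge\frac{Nd}{2Cr\log N}.$$
Substitute $m=3\eta SN^{(L-4)/2}$ or $m=2\eta G$, with $\eta=32r^{5/2}\sqrt{\ln(5N)/N}$. ∎

**Corollary D.4 (One Output).** Consider the function $(p,a_0,\dots,a_{N-1},v)\mapsto v_{a_p}$, with binary addresses and $v\in\{0,1\}^N$. It has $n=\Theta(N\log N)$ input bits. Three ReLU layers and an affine output compute it with $O(n)$ nonzero weights. Two ReLU layers and the sign of an affine output need $\Omega(N^{3/2}/\log^5N)$ nonzero weights.

*Proof.* For the upper bound, layer one contains the neurons $\mathsf{ReLU}(a_q-NH_q)$ of Theorem A.3, and layer two sums them to $a_p$. Both layers copy $v$. Layer three represents $\mathbf 1[a_p=j]\,v_j$ by Lemma A.1, and the output sums over $j$.

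For the lower bound, we may again assume $G\le N^4$. Section C uses no property of the instruction set, so it applies to slots that hold one address, with $r=\log N$. By Corollary C.4, every $v$ has a restriction with at most $\eta S$ unstable neurons. Letting $a_p$ vary produces the table $v$ itself. Steps 2 and 3 of Lemma D.2, with one read-out, give $N\le Cr(\eta S+1)\log N$. The claimed bound follows. ∎
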